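\documentclass[a4paper]{article}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{enumerate}
\usepackage[colorlinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\newtheorem{thrm}{Theorem}
\newtheorem{lemm}[thrm]{Lemma}
\theoremstyle{definition}
\newtheorem{deff}[thrm]{Definition}
\theoremstyle{remark}
\newtheorem{rmrk}[thrm]{Remark}
\newtheorem{exmp}[thrm]{Example}

\title{\bf The Balance Heuristic Learns Controls in Polynomial Time, and Discarding Does Not}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Adaptive Multiple Importance Sampling (AMIS) recomputes the weights of all past samples with the balance heuristic. This is expensive and introduces a bias, and it has been proposed to keep the original weights and discard old samples instead. We show that this simplification can turn a polynomial algorithm into a stretched exponential one. We consider the path integral adaptation of an open-loop control with $d$ parameters, started from zero control, for costs that are close to convex. With batch sizes drawn from a fixed power law, balance-AMIS finds the target control and the value of the integral from a number of samples that is polynomial in $d$ and in the initial Kullback--Leibler divergence. It needs no tempering, clipping or step size. In contrast, for every smooth convex cost whose target control is far enough from zero, flat re-weighting and every rule that discards old samples permanently need $\exp(cd^{1/5})$ samples, whatever the batch sizes. The advantage comes from the bias of the balance heuristic, which removes weight from the samples that mislead the adaptation.
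\end{abstract}

\section{Introduction}\label{sect:intro}

Importance Sampling (IS) estimates an integral with weighted samples from a proposal distribution. The number of samples it needs is typically exponential in the Kullback--Leibler divergence between the optimal proposal and the one in use \cite{chatterjee}. With fewer samples the weight collapses onto a handful of them \cite{bengtsson}. Adaptive methods \cite{oh} try to escape from this situation by fitting a new proposal to the weighted samples and iterating. For diffusion processes the proposals are given by controls, and the iteration is the basic loop of path integral control \cite{theodorou,ruiz}.

Any such method has to decide how samples from different proposals are combined. Adaptive Multiple Importance Sampling (AMIS) \cite{cornuet} uses the balance heuristic \cite{veach,owen}: each sample is re-weighted as if it came from the mixture of all proposals used so far. The weight of a sample then depends on proposals that were fitted to that same sample. This makes the estimator biased and hard to analyze, and at a fixed batch size its cost is quadratic in the number of iterations.

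Theoretical work has largely proceeded by removing this dependence. Marin, Pudlo and Sedki \cite{marin} prove consistency of a variant that adapts on the last batch only. Delyon and Portier \cite{delyon} show that with the ordinary weights (flat re-weighting) the asymptotic variance equals that of an oracle who knows the limiting proposal. Thijssen and Kappen \cite{thijssen} combine flat weights with the discarding of old samples. They prove consistency at linear cost when the discarding times are fixed in advance, and they find that discarding comes close to the balance heuristic in a three-dimensional experiment. These results suggest that little is lost by giving up the balance heuristic.

They do not say, however, how long it takes to find a good proposal when the first one is poor. In \cite[Section~4]{cornuet} recovery from a poor start is described as difficult, and a large investment in the initialization is recommended. The usual remedies change the algorithm, by tempering or transforming the weights \cite{koblents,aufort} or by taking gradient steps \cite{akyildiz}. Bounds that are polynomial in the dimension are known for some algorithms of this kind. Examples are tempered sequential Monte Carlo with product targets \cite{beskos} and, closest to our setting, the cross-entropy method for events whose probability stays bounded away from zero \cite{beh}. We know of no such bound for AMIS itself.

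In this work we prove that the choice of re-weighting can decide whether the learning time is polynomial. For open-loop controls and nearly convex costs, balance-AMIS with power-law batch sizes succeeds in polynomial time, even when the integral is exponentially small. For smooth convex costs, flat re-weighting, adaptation on the last batch and permanent discarding all need a stretched exponential time. The separation already occurs in the benchmark of \cite{thijssen}, once the control may vary in time and the target point is far away.

The first result uses the randomness of the batch sizes, and we do not prove it for a constant batch size. The second holds for all batch sizes.

\paragraph{Outline.}
Section~\ref{sect:amis} describes the algorithms and the class of costs. Section~\ref{sect:balance} contains the upper bound for the balance heuristic, and Section~\ref{sect:discard} the lower bound for discarding. In Section~\ref{sect:exmp} both are applied to a controlled Brownian motion. The proofs are in Appendix~\ref{appendix:proof}.

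\section{AMIS with path integral adaptation}\label{sect:amis}

In this section we specialize the algorithm of \cite{thijssen} to open-loop controls. Consider
\[
dX_t=\mu(t,X_t)dt+\sigma(t,X_t)(u_tdt+dW_t),\qquad u_t=Ag(t),\qquad 0\le t\le T,
\]
where $W$ is an $m$-dimensional Brownian motion, $A\in\R^{m\times n}$, and the basis $g(t)\in\R^n$ satisfies $\int_0^Tgg^\top dt=I$. Let $P^A$ be the corresponding measure and $Q=P^0$. We want to compute $\psi=\E_Q[h]$ for a positive function $h$ of the path.

Identify $\R^{m\times n}$ with $\R^d$, where $d=mn$, and put $x=\int_0^T(u_tdt+dW_t)g(t)^\top$. Under $P^A$ the vector $x$ has the density $q_A$ of $\mathcal N(A,I)$, and the Girsanov weight $dQ/dP^A$ equals $q_0(x)/q_A(x)$. We assume that $h$ depends on the path through $x$ only, and we write $h=e^{-V(x)}$. This holds for every $h$ if the process is replaced by its Euler--Maruyama scheme and $g$ consists of the normalized indicators of the time steps. We call $V$ the cost.

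The zero variance proposal $P^\star$ has density $p=hq_0/\psi$. Define
\[
A^\star=\int x\,p(x)\,dx,\qquad H=\operatorname{D_{KL}}(Q\,\|\,P^\star).
\]
The parameter $A^\star$ minimizes $\operatorname{D_{KL}}(P^\star\|P^A)$ and is the target of the adaptation. The number $H$ measures how poor the zero control is. For this parametrization the path integral adaptation is a weighted mean, see Algorithm~\ref{algo:amis}. Samples are numbered in the order in which they are drawn, and $l(i)$ is the iteration that produced sample $i$.

\begin{algorithm}
\caption{AMIS for open-loop controls}\label{algo:amis}
Set $A_1=0$. For $k=1,\dots,K$:
\begin{description}
\item[Generation.] Draw $N_k$ new samples $x_i=A_k+\xi_i$, with independent $\xi_i\sim\mathcal N(0,I)$.
\item[Re-weighting.] Assign a weight $y_i^k$ to every sample with $l(i)\le k$.
\item[Output.] Return $\hat\psi_k=\sum_iy_i^k$.
\item[Adaptation.] Set $A_{k+1}=\sum_iy_i^kx_i\big/\sum_iy_i^k$.
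\end{description}
\end{algorithm}

\emph{Balance-AMIS} uses the weights
\begin{equation}\label{eq:balance}
y_i^k=\frac{h(x_i)q_0(x_i)}{S_k(x_i)},\qquad S_k=\sum_{l\le k}N_lq_{A_l}.
\end{equation}
\emph{Discarding-AMIS} chooses a discarding time $t_k\in\{0,\dots,k-1\}$ and uses
\begin{equation}\label{eq:discard}
y_i^k=\frac{\mathbf 1\{l(i)>t_k\}}{\sum_{t_k<l\le k}N_l}\cdot\frac{h(x_i)q_0(x_i)}{q_{A_{l(i)}}(x_i)}.
\end{equation}
Flat re-weighting is the case $t_k=0$, and adaptation on the last batch is the case $t_k=k-1$.

\begin{deff}\label{deff:regular}
Let $L\ge1$. A measurable cost $V$ is \emph{$L$-regular} if there is a convex function $V_0\colon\R^d\to\R$ with $V_0\le V$ and
\[
\E[V(a+\xi)]\le V_0(a)+L\qquad\text{for all }a\in\R^d,\text{ where }\xi\sim\mathcal N(0,I).
\]
\end{deff}

By It\^o's formula, a convex $C^2$ cost with Laplacian $\Delta V\le2L$ is $L$-regular. Adding an arbitrary measurable function with values in $[0,b]$ raises $L$ by at most $b$. Adding a linear function leaves $L$ unchanged, so the condition puts no limit on $|A^\star|$ or $H$. It does guarantee that a good proposal exists: every $a$ with $|a-A^\star|\le1$ has $\int p^2/q_a\le e^{8L}$, by Eq.~\eqref{eq:basic} below.

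\section{Polynomial convergence of balance-AMIS}\label{sect:balance}

In this section we give the upper bound. Fix $\beta\in(0,1)$, and let the batch sizes be independent of each other and of the noise, with
\begin{equation}\label{eq:pareto}
\Pr(N_k\ge j)=j^{-\beta},\qquad j=1,2,\dots
\end{equation}
This schedule can be drawn before the run, and it uses no information about the problem.

\begin{thrm}[Balance-AMIS is polynomial]\label{thrm:upper}
For every $\beta\in(0,1)$ there are constants $\theta>0$ and $K_0$, depending only on $\beta$, with the following property. Let $V$ be $L$-regular, and let $K\ge K_0$ satisfy
\[
K^\theta\ge\max\{d,H,e^L\}.
\]
Then, with probability at least $1-K^{-\theta}$, balance-AMIS with the batch sizes of Eq.~\eqref{eq:pareto} draws at most $K^{1+2/\beta}$ samples in $K$ iterations, and
\[
\big|\hat\psi_K/\psi-1\big|\le K^{-\theta},\qquad |A_{K+1}-A^\star|\le K^{-\theta}.
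\]
\end{thrm}
\begin{proof}
See Appendix~\ref{appendix:upper}.
\end{proof}

Thus accuracy $\varepsilon$ is reached with probability $1-\varepsilon$ from a number of samples, and of likelihood ratio evaluations, that is polynomial in $d$, $H$, $e^L$ and $1/\varepsilon$. The degree that the proof gives is very large and is not meant as a practical estimate.

The mechanism is as follows. When the weights collapse, $A_{k+1}$ inherits the noise of a few samples, which makes it a bad control in high dimension. But the proposal $q_{A_{k+1}}$ is large at precisely those samples. As soon as it enters the denominator of Eq.~\eqref{eq:balance}, they lose their weight. It was observed in \cite[Section~2]{cornuet} that later \emph{good} proposals erode excessive weights. What we use is that \emph{bad} proposals do so as well.

The proof follows the value of $\hat\psi_k$. Every bad proposal destroys a polynomial fraction of the total weight (Lemma~\ref{lemm:erosion}). A large batch puts a floor under the total weight that no later proposals can break (Lemma~\ref{lemm:floor}). The algorithm must therefore return often to proposals that are good relative to the current floor. When a large batch happens to be drawn at such a moment, the floor rises.

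\begin{rmrk}\label{rmrk:schedule}
Randomness of the batch sizes prevents the large batches from always coinciding with bad proposals. The proof uses only $\Pr(N_k>x)\le x^{-\beta}$ and $\Pr(N_k\ge M)\ge M^{-\beta}$, where $M$ is defined in Eq.~\eqref{eq:param}. It therefore also covers the schedule in which $N_k=M$ with probability $M^{-\beta}$ and $N_k=1$ otherwise. Whether a polynomial bound holds for constant $N_k$ is left open.
\end{rmrk}

\section{A lower bound for discarding}\label{sect:discard}

We now turn to the weights of Eq.~\eqref{eq:discard}. We call the discarding \emph{permanent} if $t_1\le t_2\le\cdots$. Apart from this, $t_k$ and $N_{k+1}$ may depend in any way on the problem, on the samples of the first $k$ iterations, and on independent randomness.

\begin{thrm}[Discarding-AMIS is not polynomial]\label{thrm:lower}
There is an absolute constant $C$ with the following property. Let $V$ be convex and $C^2$ with $\Delta V\le2L$, where $L\ge1$, and let $\lambda\ge\max\{L,C\}$ satisfy
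\[
d\ge C\lambda^5,\qquad |A^\star|\ge C\lambda^{3/2}.
\]
Run discarding-AMIS with any batch sizes and any permanent discarding rule. Then, with probability at least $1-e^{-\lambda}$, every $k$ with $N_1+\dots+N_k\le e^\lambda$ satisfies
\begin{equation}\label{eq:lower}
|A_{k+1}-A^\star|\ge\lambda,\qquad
\hat\psi_k\le\sum_{l(i)\le k}\frac{h(x_i)q_0(x_i)}{q_{A_{l(i)}}(x_i)}\le e^{-\lambda}\psi.
\end{equation}
\end{thrm}
\begin{proof}
See Appendix~\ref{appendix:lower}.
\end{proof}

The proof shows that collapse of the weights sustains itself. While the proposals are far from $A^\star$, every window of consecutive samples is dominated by $\mathcal O(\lambda)$ of them. The heaviest one passes noise of length about $\sqrt d/\lambda$ or more to the next control, and the others cannot cancel it. So the next proposal is far from $A^\star$ too.

\begin{rmrk}
Theorem~\ref{thrm:lower} covers flat re-weighting, adaptation on the last batch, the rule $t_k=\lceil k/2\rceil$ of \cite{thijssen} (with $t_1=0$), and maximization of the Effective Sample Size (ESS) over $t_k\ge t_{k-1}$. It does not cover rules that recall discarded samples, such as the unrestricted ESS maximization that is also tested in \cite{thijssen}.
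\end{rmrk}

\begin{rmrk}
The sum in Eq.~\eqref{eq:lower} also dominates the sum of the balance weights of the same samples. It is therefore of no help to learn from the self-normalized last batch and to apply the balance heuristic only to the final output, in the manner of \cite{marin}. The gain in Theorem~\ref{thrm:upper} arises inside the adaptation.
\end{rmrk}

\section{Example}\label{sect:exmp}

In this section we compare the two theorems on the benchmark of \cite{thijssen}.

\begin{exmp}
Let $X$ be a standard Brownian motion in $\R^3$ on $[0,1]$ under $Q$, and let
\[
h=\exp\left(-\tfrac12|X_1-z|^2\right).
\]
Take controls that are constant on each of $n$ equal time steps. Then $d=3n$ and $X_1=n^{-1/2}\sum_{j=1}^nx^{(j)}$, where $x^{(j)}\in\R^3$ are the columns of $x$. The cost is convex with $\Delta V=3$, so $L=3/2$. Gaussian integration gives
\[
\psi=2^{-3/2}e^{-|z|^2/4},\qquad |A^\star|=\tfrac12|z|,\qquad H\le\tfrac14|z|^2+\tfrac12,\qquad \int\frac{p^2}{q_{A^\star}}=\left(\tfrac43\right)^{3/2}.
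\]
The control $A^\star$ thus has an ESS of about $65\%$ of the sample size, for all $n$ and $z$.

Now let $|z|^2=n\to\infty$, and give all algorithms the batch sizes of Eq.~\eqref{eq:pareto}. By Theorem~\ref{thrm:upper}, balance-AMIS determines $A^\star$ with vanishing error, and $\psi$ with vanishing relative error, from $n^{\mathcal O(1)}$ samples. By Theorem~\ref{thrm:lower} there is a $c>0$ such that flat re-weighting and every permanent discarding rule underestimate $\psi$ by a factor of at least $\exp(cn^{1/5})$ throughout their first $\exp(cn^{1/5})$ samples. Both statements hold with probability tending to one.
\end{exmp}

\appendix

\section{Proofs}\label{appendix:proof}

Besides elementary inequalities we use two standard facts \cite{boucheron}. If $f$ is $1$-Lipschitz and $\xi\sim\mathcal N(0,I)$, then $\Pr(f(\xi)>\E f(\xi)+s)\le e^{-s^2/2}$ for $s\ge0$. A $\chi^2$ variable with $\nu$ degrees of freedom is below $\nu/2$ with probability at most $e^{-\nu/16}$.

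\subsection{The target seen from a proposal}

Let $V$ be $L$-regular. Put $\Phi(x)=\frac12|x|^2+V_0(x)-\text{const}$, where the constant is chosen so that $\min\Phi=0$. Let $B$ be the minimizer, and let $C_y=\{\Phi\le y\}$ for $y\ge0$. The function $\Phi$ is $1$-strongly convex, so $\Phi(x)\ge\frac12|x-B|^2$.

For $b\in\R^d$ and a subgradient $G$ of $\Phi$ at $b$, put
\[
r_b(x)=V(x)-V_0(b)-\ip{G-b}{x-b}.
\]
By Definition~\ref{deff:regular} we have $r_b\ge0$ and $\int r_bq_b\le L$. Completing the square gives
\begin{equation}\label{eq:local}
p(x)=\kappa\,q_b(x)\exp\big(-\Phi(b)-\ip{G}{x-b}-r_b(x)\big),
\end{equation}
where $\kappa$ does not depend on $b$ or $G$. Integrating with $b=B$ and $G=0$, and using Jensen's inequality, we find $1\le\kappa\le e^L$. Consequently
\begin{equation}\label{eq:basic}
p\le e^Lq_B,\quad \int\frac{p^2}{q_a}\le e^{2L+|a-B|^2},\quad |A^\star-B|^2\le2L,\quad |B|^2\le2(H+L).
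\end{equation}
For the third inequality, take $v=A^\star-B$ in $e^{\ip{v}{A^\star-B}}\le\int e^{\ip{v}{x-B}}p\le e^{L+|v|^2/2}$. For the fourth, Eq.~\eqref{eq:local} with $b=0$ gives $H\ge\Phi(0)-L$.

\begin{lemm}\label{lemm:geometry}
Let $a\in\R^d$, $s>0$ and $y\ge y'\ge0$.
\begin{enumerate}[(i)]
\item If $\dist(a,C_y)\ge s$, there is a set $E$ with $P^a(E^c)\le e^{-s^2/2}$ and $P^\star(E)\le e^{L-y}$.
\item If $\dist(a,C_y)\le s$ and $\gamma\ge16e^{s^2-y}$, then $\int\min(p,\gamma q_a)\ge\frac14e^{-y-8L}$.
\item $\dist(a,C_{y'})\le\dist(a,C_y)+\sqrt{2y}-\sqrt{2y'}$.
\end{enumerate}
\end{lemm}
\begin{proof}
(i) Let $b$ minimize $\Phi$ over the closed ball of radius $s$ around $a$. Then $\Phi(b)\ge y$, and there is a subgradient $G$ at $b$ such that $E=\{x:\ip{G}{x-b}\ge0\}$ contains the ball. Since $E$ is a half-space or all of $\R^d$, we have $P^a(E^c)\le e^{-s^2/2}$. On $E$, Eq.~\eqref{eq:local} gives $p\le e^{L-y}q_b$.

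(ii) With $E=\{p>\gamma q_a\}$ the integral equals $P^\star(E^c)+\gamma P^a(E)$. If $P^a(E)\ge e^{-s^2}/64$, the second term suffices. Otherwise choose $b\in C_y$ with $|b-a|\le s$. By Cauchy--Schwarz, $P^b(E)\le(e^{s^2}P^a(E))^{1/2}\le\frac18$. Hence the set $\{\ip{G}{x-b}\le0,\ r_b\le8L\}\setminus E$ has $P^b$-measure at least $\frac12-\frac18-\frac18=\frac14$. On this set $p\ge e^{-y-8L}q_b$.

(iii) Let $b\in C_y$, and put $R=\sqrt{2y}$, $\delta=R-\sqrt{2y'}$ and $\rho=|b-B|$. If $\rho\le\delta$, then $B\in C_{y'}$ is within $\delta$ of $b$. Otherwise move from $b$ a distance $\delta$ towards $B$. By strong convexity the new point $b'$ satisfies
\[
2\Phi(b')\le(1-\delta/\rho)(R^2-\delta\rho)=R^2-\delta(\rho+R^2/\rho)+\delta^2\le(R-\delta)^2=2y'.\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thrm:upper}}\label{appendix:upper}

\paragraph{Parameters.}
Take $\theta=\beta(1-\beta)/720$ and $D=K^{3\theta}$, so that $d,H,e^L\le D^{1/3}$ and $K$ is a fixed power of $D$. All inequalities below are claimed for $D$ larger than a constant that depends only on $\beta$. Put
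\begin{equation}\label{eq:param}
s_0=\sqrt{24\beta^{-1}\log D},\qquad s=s_0+\sqrt{40\log D}+1,\qquad M=\big\lceil KD^{30}e^{s^2}\big\rceil.
\end{equation}
Then $M\le KD^{230/\beta}$. Since $K^{1-\beta}=D^{240/\beta}$, it follows that
\begin{equation}\label{eq:room}
M\le K^2,\qquad K\ge KM^{-\beta}\ge D^8.
\end{equation}
We replace each $N_k$ by $\min(N_k,\lfloor K^{2/\beta}\rfloor)$. This changes the run with probability at most $1/K$, and it preserves $\Pr(N_k\ge M)=M^{-\beta}$ and $\Pr(N_k>x)\le x^{-\beta}$. The total number of samples is now at most $\bar N=K^{1+2/\beta}$. A batch is called \emph{large} if $N_k\ge M$.

For $0\le j\le j_0=\lceil3\sqrt D\rceil$ define levels and floors by
\[
y_j=j^2/2,\qquad z_j=e^{-y_j}D^{-3}.
\]
Then $z_j\ge e^{-6D}$ for all $j$, and $z_{j_0}\le e^{-4D}$. Let $\mathcal C$ consist of the numbers $z_jD^{-5}$ and $z_j/(KD^{11})$ for $0\le j\le j_0$, and the number $1/(KD^{17})$. It has at most $D$ elements. Finally let $\mathcal D=\{x:|x|\le D\}$.

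\paragraph{Weights.}
Write $w_k=p/S_k$ and
\[
Z_k=\hat\psi_k/\psi=\sum_{l(i)\le k}w_k(x_i).
\]
The functions $w_k$ decrease with $k$, so the weight of a sample never exceeds its initial weight $v_i=w_{l(i)}(x_i)$. From $1-u\le\log(1/u)$, $S_1\ge q_0$ and $S_K\le\bar Nq_0(0)$ we obtain
\begin{equation}\label{eq:telescope}
\sum_{l\le K}\frac{N_lq_{A_l}(x)}{S_l(x)}\le1+\log\frac{S_K(x)}{S_1(x)}\le1+\log\bar N+\tfrac12|x|^2=:\tau(x).
\end{equation}
We have $\tau\le D^2$ on $\mathcal D$. Eq.~\eqref{eq:basic} gives $|B|^2\le4D^{1/3}$ and $|A^\star|\le D$. Together with $p\le e^Lq_B$ and Gaussian concentration, it also gives
\begin{equation}\label{eq:tail}
\int\tau p\le D,\qquad\int_{\mathcal D^c}(1+|x|)\,\tau p\le e^{-D^2/4}.
\end{equation}

Call a sequence of functions $f_l$ \emph{predictable} if $f_l$ is determined by $N_l$ and the first $l-1$ iterations. For predictable $f_l\ge0$, Eq.~\eqref{eq:telescope} implies
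\begin{equation}\label{eq:first}
\E\sum_iv_if_{l(i)}(x_i)=\E\sum_l\int f_l\,p\,\frac{N_lq_{A_l}}{S_l}\le\E\int\big(\max_lf_l\big)\,\tau p.
\end{equation}

We also need the usual exponential martingale bound, as in \cite{freedman}. Let $f_l$ be predictable with $|f_l|\le c$, and let $0<\eta\le1$ and $J>0$. With probability at least $1-2e^{-J}$,
\begin{equation}\label{eq:martingale}
\Big|\sum_if_{l(i)}(x_i)-\sum_lN_l\int f_lq_{A_l}\Big|\le\eta\sum_lN_l\int|f_l|q_{A_l}+\frac{cJ}{\eta}.
\end{equation}
Indeed, $e^u\le1+u+u^2$ for $|u|\le1$, so each factor
\[
\exp\Big(\pm\frac\eta c\Big(f_{l(i)}(x_i)-\int f_{l(i)}q_{A_{l(i)}}\Big)-\frac{\eta^2}c\int|f_{l(i)}|q_{A_{l(i)}}\Big)
\]
has conditional mean at most one, and Markov's inequality applies to their product. The bound remains valid conditionally on all batch sizes.

\begin{lemm}\label{lemm:good}
With probability $1-\mathcal O(D^{-2/3})$ the following statements all hold.
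\begin{enumerate}[(a)]
\item $|\xi_i|^2\le4D$ for all $i$, and $p(x_1)\ge e^{-D}q_0(x_1)$. Moreover $|A_k|\le K^2$ for all $k\le K+1$.
\item $\sum_iv_i\le D^2$ and $\sum_{x_i\notin\mathcal D}v_i(1+|x_i|)\le e^{-D^2/8}$.
\item For all $c\in\mathcal C$ and $k\le K$, and for $f$ equal to $1$ or to a coordinate function,
\[
\Big|\sum_{\substack{l(i)\le k\\x_i\in\mathcal D}}\min(w_k(x_i),c)f(x_i)-\int_{\mathcal D}\min(p,cS_k)f\Big|
\le D^{-6}\int_{\mathcal D}\min(p,cS_k)+cKD^{11}.
\]
\item For all $c\in\mathcal C$ and all $|a|\le K^2$,
\[
\sum_{x_i\in\mathcal D}\min(v_i,c)\,\min\Big(1,\frac{cq_a(x_i)}{p(x_i)}\Big)\le cD^3.
\]
\end{enumerate}
\end{lemm}
\begin{proof}
(a) By Gaussian concentration, $|\xi_i|^2>4D$ has probability at most $e^{-D/2}$, and there are at most $\bar N$ samples. Each $A_{k+1}$ is a convex combination of samples, so $|A_{k+1}|\le2k\sqrt D\le K^2$ by induction. The variable $U=\log(q_0/p)(x_1)$ has $\E U=H$ and $\E e^{-U}=1$. Hence $\E\max(U,0)\le H+1$, and $\Pr(U>D)\le2D^{-2/3}$.

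(b) This follows from Eqs.~\eqref{eq:tail} and \eqref{eq:first} and Markov's inequality.

For (c) and (d), round each $a$ with $|a|\le K^2$ to a nearest point $\tilde a$ of $K^{-4}\mathbb Z^d$. There are at most $K^{7d}\le e^{D/2}$ rounded points, and $|\log(q_{\tilde a}/q_a)|\le1/K\le D^{-8}$ on $\mathcal D$.

(c) Condition on the batch sizes. Fix $k,c,f$ and rounded points $\tilde a_1,\dots,\tilde a_k$. Put $\tilde S=\sum_{l\le k}N_lq_{\tilde a_l}$ and $\varphi=\mathbf 1_{\mathcal D}\min(p/\tilde S,c)f$, so that $|\varphi|\le cD$. Apply Eq.~\eqref{eq:martingale} with $f_l=\varphi\mathbf 1\{l\le k\}$, $\eta=D^{-8}$ and $J=KD$. This gives
\[
\Big|\sum_{l(i)\le k}\varphi(x_i)-\int\varphi S_k\Big|\le D^{-8}\int|\varphi|S_k+cKD^{10}.
\]
There are at most $KD(d+1)e^{KD/2}$ choices, so the bound holds for all of them outside an event of probability $e^{-D}$. In particular it holds for the rounded values of $A_1,\dots,A_k$.

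For these values, $\min(p/\tilde S,c)=(1+\mathcal O(D^{-8}))\min(w_k,c)$ on $\mathcal D$. Let $I=\int_{\mathcal D}\min(p,cS_k)$. The case $f=1$ bounds the sum of the truncated weights by $\mathcal O(I+cKD^{10})$. Hence replacing $\tilde S$ by $S_k$ changes the sum and the integral by $\mathcal O(D^{-7})(I+cKD^{10})$. Since also $\int|\varphi|S_k\le2DI$, statement (c) follows.

(d) For a rounded point $\tilde a$, the functions $f_l=\mathbf 1_{\mathcal D}\min(w_l,c)\min(1,cq_{\tilde a}/p)$ are predictable and take values in $[0,c]$. By Eq.~\eqref{eq:telescope},
\[
\sum_lN_l\int f_lq_{A_l}\le c\int_{\mathcal D}\tau q_{\tilde a}\le cD^2.
\]
Eq.~\eqref{eq:martingale} with $\eta=1$ and $J=D$ gives $\sum_if_{l(i)}(x_i)\le3cD^2$ for all $c$ and $\tilde a$, outside an event of probability $2De^{-D/2}$. Undoing the rounding costs a factor of at most two.
\end{proof}

Let $\mathcal G$ be the event of Lemma~\ref{lemm:good}. For $j<j_0$ we say that iteration $l$ \emph{secures level $j$} if its batch is large and $\dist(A_l,C_{y_j})\le s$. Let $j(k)$ be the lowest level secured in the first $k$ iterations, with $j(k)=j_0$ if there is none.

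\begin{lemm}[Floor]\label{lemm:floor}
On $\mathcal G$ we have $z_{j(k)}\le Z_k\le D^2$ for $1\le k\le K$.
\end{lemm}
\begin{proof}
The upper bound follows from (b). By (a),
\[
Z_k\ge w_k(x_1)\ge e^{-D}e^{-|x_1|^2/2}/\bar N\ge e^{-4D}\ge z_{j_0}.
\]
Now suppose that iteration $l\le k$ secures level $j$, and take $c=z_j/(KD^{11})$. Then $cN_l\ge16e^{s^2-y_j}$. Lemma~\ref{lemm:geometry}(ii) and Eq.~\eqref{eq:tail} give
\[
\int_{\mathcal D}\min(p,cS_k)\ge\tfrac14e^{-y_j}D^{-8/3}-e^{-D^2/4}\ge4z_j.
\]
By (c) with $f=1$ we conclude that $Z_k\ge4(1-D^{-6})z_j-z_j\ge z_j$.
\end{proof}

\begin{lemm}[Bad proposals erode the weights]\label{lemm:erosion}
On $\mathcal G$, if $k<K$ and $\Phi(A_{k+1})\ge y_{j(k)}+20\log D$, then
\[
\sum_{l(i)\le k}w_{k+1}(x_i)\le\Big(1-\frac1{20D}\Big)Z_k.
\]
\end{lemm}
\begin{proof}
Write $a=A_{k+1}$, $c=z_{j(k)}D^{-5}$, $\omega_i=w_k(x_i)/Z_k$ and $U_i=\log(cq_a/p)(x_i)$. Use Eq.~\eqref{eq:local} with $b=a$. The linear term averages to zero because $a=\sum_i\omega_ix_i$. Therefore
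\begin{equation}\label{eq:jensen}
\sum_i\omega_iU_i\ge\log c+\Phi(a)-L\ge12\log D-L\ge1.
\end{equation}
On the other hand, $S_k(x_i)\ge q_{A_{l(i)}}(x_i)\ge e^{-2D}q_a(x_i)$ by (a). Since $c\le Z_k$, this gives $U_i\le2D+\log(1/\omega_i)$.

The samples with $\omega_i<e^{-D}$ thus contribute at most $3D\bar Ne^{-D}\le\frac12$ to Eq.~\eqref{eq:jensen}. The other samples have $U_i\le3D$. They lie in $\mathcal D$ by (b), because their weights are at least $e^{-7D}$. It follows that the samples with $x_i\in\mathcal D$ and $U_i\ge0$ have total weight at least $Z_k/(6D)$.

By (d), those among them with $w_k(x_i)<c$ have total weight at most $cD^3\le Z_kD^{-2}$. Each of the remaining ones satisfies $q_a(x_i)\ge p(x_i)/c\ge S_k(x_i)$. Since $S_{k+1}\ge S_k+q_a$, it loses at least half of its weight. The total loss is at least $\frac12\big(\frac1{6D}-\frac1{D^2}\big)Z_k\ge Z_k/(20D)$.
\end{proof}

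\begin{lemm}\label{lemm:descent}
With probability $1-\mathcal O(D^{-2/3})$, level $0$ is secured in the first $\lfloor K/2\rfloor$ iterations.
\end{lemm}
\begin{proof}
For $1\le k<K$, call iteration $k+1$ \emph{near} if $\dist(A_{k+1},C_{y_{j(k)}+20\log D})\le s_0$, and \emph{far} otherwise. This is determined by the first $k$ iterations. Call a far iteration an \emph{accident} if the initial weights of its samples add up to more than $z_{j(k)}/(40D)$.

\emph{Accidents are rare.} At a far iteration, take the set $E$ of Lemma~\ref{lemm:geometry}(i), and put $u=e^{-s_0^2/2}$. The conditional probability that some new sample falls outside $E$ is at most
\[
\E\min(1,N_{k+1}u)\le\Pr(N_{k+1}>u^{-1/2})+u^{1/2}\le2u^{\beta/2}=2D^{-6}.
\]
A new sample has $v_i\le p(x_i)/(N_{k+1}q_{A_{k+1}}(x_i))$. So the new weight inside $E$ has conditional mean at most $P^\star(E)\le e^{L}D^{-17}z_{j(k)}$. By Markov's inequality, an accident has conditional probability at most $D^{-5}$ in total. With probability at least $1-1/D$ there are therefore at most $KD^{-4}$ accidents.

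\emph{There are few near iterations before level $0$ is secured.} Suppose that iteration $k+1$ is near and $j=j(k)\ge1$. By Lemma~\ref{lemm:geometry}(iii),
\[
\dist(A_{k+1},C_{y_{j-1}})\le s_0+\sqrt{j^2+40\log D}-(j-1)\le s.
\]
If the batch is large, the level therefore drops. The batch is large with conditional probability $M^{-\beta}$, and the level can drop at most $j_0$ times. Hence the expected number of near iterations with $j(k)\ge1$ is at most $j_0M^\beta$. With probability at least $1-1/D$ their number is at most $Dj_0M^\beta\le KD^{-6}$, by Eq.~\eqref{eq:room}.

\emph{Conclusion.} On $\mathcal G$, Lemmas~\ref{lemm:floor} and \ref{lemm:erosion} show that a far iteration which is not an accident has $Z_{k+1}\le(1-\frac1{40D})Z_k$. Since $e^{-6D}\le Z_k\le D^2$ at all times, at most $280D^2$ such iterations can occur in a row. So at least $K/(4D^3)$ of the iterations $2,\dots,\lfloor K/2\rfloor$ are near or are accidents. This exceeds $KD^{-4}+KD^{-6}$, so $j(k)\ge1$ cannot hold throughout.
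\end{proof}

\begin{proof}[Proof of Theorem~\ref{thrm:upper}]
It remains to show that the weights become accurate once level $0$ is secured. Let $l^\star$ be the first iteration that secures it, with $l^\star=\infty$ if there is none. Put $c=1/(KD^{17})$ and
\[
E_1=\{p>cMq_{A_{l^\star}}\},\qquad E_2=\{p>D^{12}q_{A^\star}\},
\]
where $E_1=\emptyset$ if $l^\star=\infty$. We have $cM\ge D^{13}e^{s^2}$, and $|A_{l^\star}-B|\le s$ when $l^\star$ is finite. Eq.~\eqref{eq:basic} and Markov's inequality thus give $P^\star(E_1)\le D^{-12}$ and $P^\star(E_2)\le D^{-10}$.

Call sample $i$ \emph{exceptional} if $x_i\notin\mathcal D$, or $x_i\in E_2$, or both $l(i)\ge l^\star$ and $x_i\in E_1$. The functions $\mathbf 1\{l\ge l^\star\}\mathbf 1_{E_1}$ are predictable. By Eq.~\eqref{eq:first}, the initial weights of the exceptional samples in $\mathcal D$ have expected sum at most $2D^{-8}$. Combining this with (b), we have, on $\mathcal G$ and outside an event of probability $2/D$,
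\begin{equation}\label{eq:exceptional}
\sum_{i\text{ exceptional}}v_i(1+|x_i|)\le D^{-5}.
\end{equation}
From now on assume $\mathcal G$, Eq.~\eqref{eq:exceptional} and $l^\star\le K/2$, and let $l^\star\le k\le K$.

Define the \emph{excess} of a non-exceptional sample as $\max(w_k(x_i)-c,0)$. Let $u_k$ be the total excess, and let $\bar x_k\in\mathcal D$ be the mean of these samples weighted by their excess, with $\bar x_k=0$ if $u_k=0$. Non-exceptional samples with $l(i)\ge l^\star$ have no excess, since they lie outside $E_1$. So $u_k$ is non-increasing in $k$, and $u_k\le D^2$.

Split the weights into three parts: the truncated weights $\min(w_k(x_i),c)\mathbf 1_{\mathcal D}(x_i)$, the excess, and a remainder that is carried by exceptional samples. We have $\min(p,cS_k)=p$ outside $E_1$. By (c) and Eq.~\eqref{eq:tail}, the truncated weights therefore reproduce the integrals under $p$ of $1$ and of each coordinate, with error at most $3D^{-6}$. The remainder is bounded by Eq.~\eqref{eq:exceptional}. Hence
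\begin{equation}\label{eq:split}
|Z_k-1-u_k|\le2D^{-5},\qquad|Z_kA_{k+1}-A^\star-u_k\bar x_k|\le2D^{-5}.
\end{equation}
As $A^\star$ and $\bar x_k$ lie in $\mathcal D$, it follows that
\begin{equation}\label{eq:segment}
\Big|A_{k+1}-\frac{A^\star+u_k\bar x_k}{1+u_k}\Big|\le D^{-3}.
\end{equation}

In particular $|A_{k+1}-\bar x_k|\le|A^\star-\bar x_k|+D^{-3}$. So the affine function $\log(q_{A_{k+1}}/q_{A^\star})$ is at least $-1$ at $\bar x_k$. It is at most $2D^2$ on $\mathcal D$. Consequently the samples at which it is at least $-2$ carry a fraction of at least $1/(3D^2)$ of the excess. These samples lie outside $E_2$, so if batch $k+1$ is large they satisfy
\[
w_{k+1}(x_i)\le\frac{p(x_i)}{Mq_{A_{k+1}}(x_i)}\le\frac{e^2D^{12}}{M}\le c.
\]
Thus every large batch after $l^\star$ multiplies $u_k$ by at most $1-1/(3D^2)$.

The number of large batches after iteration $\lfloor K/2\rfloor$ is binomial with mean at least $D^8/2$, by Eq.~\eqref{eq:room}. By Chebyshev's inequality it exceeds $D^3$ with probability at least $1-1/D$. In that case $u_K\le D^2e^{-D/3}$, and Eqs.~\eqref{eq:split} and \eqref{eq:segment} give $|Z_K-1|\le D^{-2}$ and $|A_{K+1}-A^\star|\le D^{-2}$. The probabilities of all excluded events add up to $\mathcal O(D^{-2/3})$, which is at most $D^{-1/3}=K^{-\theta}$.
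\end{proof}

\subsection{Proof of Theorem~\ref{thrm:lower}}\label{appendix:lower}

We take $V_0=V$ and condition on any auxiliary randomness. Put $N=\lfloor e^\lambda\rfloor$ and $\rho=100\lambda^{3/2}$, and consider the first $N$ samples. Write $a_i=A_{l(i)}$, which is a function of $\xi_1,\dots,\xi_{i-1}$, and let
\[
Y_i=\log(q_{a_i}/p)(x_i).
\]
The retained samples have weights proportional to $e^{-Y_i}$. Call sample $i$ \emph{remote} if $|a_i-B|\ge\rho$. Throughout, $C$ is taken sufficiently large.

\paragraph{Step 1: near ties are not much likelier than clear wins.}
Fix $a$ with $|a-B|\ge\rho$. Let $G=\nabla\Phi(a)$, so that $|G|\ge\rho$ by strong convexity, and let $\nu=-G/|G|$. By Eq.~\eqref{eq:local},
\[
Y(\xi):=\log(q_a/p)(a+\xi)=\text{const}+\ip G\xi+r(\xi),\qquad r(\xi)=r_a(a+\xi).
\]
The function $r$ is non-negative, its mean is at most $L$, and its Hessian lies between $0$ and $2LI$. Hence $|\nabla r|^2\le4Lr$ and $\E|\nabla r(\xi)|\le2L$. Moreover $|\nabla r|$ is $2L$-Lipschitz.

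Call $\xi$ \emph{typical} for $a$ if $|\nabla r(\xi)|\le10\lambda^{3/2}$ and $\ip\nu\xi\le4\sqrt\lambda$. Since $L\le\lambda$, Gaussian concentration shows that this fails with probability at most $2e^{-8\lambda}$. Let $\delta=1/(10\sqrt\lambda)$. For typical $\xi$,
\[
Y(\xi+\delta\nu)\le Y(\xi)-\delta\rho+10\delta\lambda^{3/2}+L\delta^2<Y(\xi)-8\lambda,
\]
and $q_0(\xi+\delta\nu)\ge\frac12q_0(\xi)$. A change of variables therefore gives, for every $y\in\R$,
\begin{equation}\label{eq:hazard}
\Pr\big(Y(\xi)\le y+4\lambda,\ \xi\text{ typical}\big)\le2\Pr\big(Y(\xi)<y-4\lambda\big).
\end{equation}

\paragraph{Step 2: every window has few heavy samples.}
Fix $i$. Go through $j=i+1,i+2,\dots$, and stop at the first $j$ with $Y_j<Y_i-4\lambda$. Before stopping, count the $j$ that are remote, have $\xi_j$ typical for $a_j$, and satisfy $Y_j\le Y_i+4\lambda$.

By Eq.~\eqref{eq:hazard}, the conditional probability of a count is at most twice that of stopping. So the process that equals $(3/2)^{\text{count}}$ before stopping, and zero from then on, is a supermartingale. The count thus reaches $10\lambda$ with probability at most $(2/3)^{10\lambda}\le e^{-4\lambda}$. Outside an event of probability $2e^{-3\lambda}$, this happens for no $i$, and all remote samples are typical.

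In an interval of consecutive samples, call a sample \emph{heavy} if its $Y$ is within $4\lambda$ of the minimum over the interval. Suppose that all samples in the interval are remote, and start the count at the first heavy one. The count does not stop inside the interval, and it includes all the other heavy samples. Hence the interval contains at most $11\lambda$ heavy samples.

\paragraph{Step 3: the noise is in general position.}
Outside an event of probability $e^{-3\lambda}$, the following holds for all $i\le N$. First, $|\xi_i|\le2\sqrt d$, and hence $|x_i|\le2N\sqrt d$. Second, $\xi_i$ has distance at least $\sqrt d/2$ from every subspace spanned by at most $200\lambda^2$ vectors from the list
\[
B,\qquad a_i,\qquad x_j\ \ (j<i),\qquad\xi_j\ \ (i<j\le N).
\]
The first claim is Gaussian concentration. For the second, note that the list is independent of $\xi_i$. For a fixed choice of vectors the squared distance is conditionally $\chi^2$ with at least $d/2$ degrees of freedom. It is therefore below $d/4$ with probability at most $e^{-d/32}$. There are at most $e^{500\lambda^3}$ choices of $i$ and of the vectors, while $d\ge C\lambda^5$.

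\paragraph{Step 4: all proposals stay far from $B$.}
We work on the events of Steps 2 and 3. By Eq.~\eqref{eq:basic}, $|A_1-B|\ge|A^\star|-\sqrt{2L}\ge\rho$. Suppose that $N_1+\dots+N_k\le N$ and that $A_1,\dots,A_k$ have distance at least $\rho$ from $B$. We show the same for $A_{k+1}$.

For $l\le k$, the samples retained at iteration $l$ form an interval $I_l$ of remote samples. Let $T_l\subseteq I_l$ be its set of heavy samples, so that $|T_l|\le11\lambda$. Let $\omega_j^l$ be the normalized weights. Samples outside $T_l$ have $\omega_j^l\le e^{-4\lambda}$, and so
\begin{equation}\label{eq:sparse}
\Big|A_{l+1}-\sum_{j\in T_l}\omega_j^lx_j\Big|\le\varepsilon:=2e^{-2\lambda}\sqrt d.
\end{equation}
Let $i$ be a heaviest sample of $I_k$. Then $\omega_i^k\ge1/(11\lambda+1)\ge1/(12\lambda)$.

Consider $j\in T_k$ with $l(j)>l(i)$, and write $T(j)=T_{l(j)-1}$. Because discarding is permanent, $i\in I_{l(j)-1}$. So every $j'\in T(j)$ has $Y_{j'}\le Y_i+4\lambda$, and consequently
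\begin{equation}\label{eq:closed}
j'\in T(j)\text{ and }j'\ge i\quad\Longrightarrow\quad j'\in T_k\text{ and }j'<j.
\end{equation}

Let $\mathcal L$ be the span of the following vectors: $B$ and $a_i$; the $\xi_j$ with $j\in T_k$ and $j>i$; and the $x_{j'}$ with $j'<i$ that belong to $T_k$ or to one of the sets $T(j)$. These are at most $200\lambda^2$ vectors. By Step 3 there is a unit vector $\zeta\perp\mathcal L$ with $\ip\zeta{x_i}=\ip\zeta{\xi_i}\ge\sqrt d/2$.

Every other $j\in T_k$ with $l(j)\le l(i)$ has $\ip\zeta{x_j}=0$. For $j\in T_k$ with $l(j)>l(i)$, Eq.~\eqref{eq:sparse} gives
\[
\ip\zeta{x_j}=\ip\zeta{A_{l(j)}}\ge\min\Big(0,\min_{j'\in T(j)}\ip\zeta{x_{j'}}\Big)-\varepsilon.
\]
Here the terms with $j'<i$ vanish. By Eq.~\eqref{eq:closed} and induction along $T_k$, we obtain $\ip\zeta{x_j}\ge-11\lambda\varepsilon$ for all $j\in T_k$. Using Eq.~\eqref{eq:sparse} once more,
\[
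|A_{k+1}-B|\ge\ip\zeta{A_{k+1}}\ge\frac{\sqrt d}{24\lambda}-12\lambda\varepsilon\ge\frac{\sqrt d}{30\lambda}\ge\rho.
\]
This completes the induction. It also gives $|A_{k+1}-A^\star|\ge\rho-\sqrt{2L}\ge\lambda$.

\paragraph{Step 5: remote samples have small weights.}
The set $C_{\rho^2/8}$ lies within $\rho/2$ of $B$. Apply Lemma~\ref{lemm:geometry}(i) with $s=\rho/2$ and $y=\rho^2/8$, and then Markov's inequality. This shows that a remote sample has $e^{-Y_i}>e^{-2\lambda}$ with conditional probability at most $(1+e^{L+2\lambda})e^{-\rho^2/8}\le e^{-4\lambda}$.

Outside an event of probability $e^{-3\lambda}$, the sum of $e^{-Y_i}$ over all remote samples $i\le N$ is thus at most $e^{-\lambda}$. By Step 4, all samples in Eq.~\eqref{eq:lower} are remote, which proves the second claim. The excluded events have total probability at most $4e^{-3\lambda}\le e^{-\lambda}$. \qed

\begin{thebibliography}{CMMR12}

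\bibitem[AM21]{akyildiz}
\"O.~D. Akyildiz and J.~M\'iguez.
Convergence rates for optimised adaptive importance samplers.
\emph{Statistics and Computing}, 31, 2021.

\bibitem[APB22]{aufort}
G.~Aufort, P.~Pudlo, and D.~Burgarella.
Tempered, anti-truncated, multiple importance sampling.
arXiv:2205.01501, 2022.

\bibitem[BBL08]{bengtsson}
T.~Bengtsson, P.~Bickel, and B.~Li.
Curse-of-dimensionality revisited: Collapse of the particle filter in very large scale systems.
In \emph{Probability and Statistics: Essays in Honor of David A. Freedman}, pages 316--334. IMS, 2008.

\bibitem[BCJ14]{beskos}
A.~Beskos, D.~Crisan, and A.~Jasra.
On the stability of sequential Monte Carlo methods in high dimensions.
\emph{Annals of Applied Probability}, 24:1396--1445, 2014.

\bibitem[BLM13]{boucheron}
S.~Boucheron, G.~Lugosi, and P.~Massart.
\emph{Concentration Inequalities}.
Oxford University Press, 2013.

\bibitem[BSS23]{beh}
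J.~Beh, Y.~Shadmi, and F.~Simatos.
Insight from the Kullback--Leibler divergence into adaptive importance sampling schemes for rare event analysis in high dimension.
Preprint, 2023.

\bibitem[CD18]{chatterjee}
S.~Chatterjee and P.~Diaconis.
The sample size required in importance sampling.
\emph{Annals of Applied Probability}, 28:1099--1135, 2018.

\bibitem[CMMR12]{cornuet}
J.-M. Cornuet, J.-M. Marin, A.~Mira, and C.~P. Robert.
Adaptive multiple importance sampling.
\emph{Scandinavian Journal of Statistics}, 39:798--812, 2012.

\bibitem[DP18]{delyon}
B.~Delyon and F.~Portier.
Asymptotic optimality of adaptive importance sampling.
In \emph{Advances in Neural Information Processing Systems 31}, 2018. arXiv:1806.00989.

\bibitem[Fre75]{freedman}
D.~A. Freedman.
On tail probabilities for martingales.
\emph{Annals of Probability}, 3:100--118, 1975.

\bibitem[KM15]{koblents}
E.~Koblents and J.~M\'iguez.
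A population Monte Carlo scheme with transformed weights and its application to stochastic kinetic models.
\emph{Statistics and Computing}, 25:407--425, 2015.

\bibitem[KR16]{ruiz}
H.~J. Kappen and H.~C. Ruiz.
Adaptive importance sampling for control and inference.
\emph{Journal of Statistical Physics}, 162:1244--1266, 2016.

\bibitem[MPS19]{marin}
J.-M. Marin, P.~Pudlo, and M.~Sedki.
Consistency of adaptive importance sampling and recycling schemes.
\emph{Bernoulli}, 25:1977--1998, 2019.

\bibitem[OB92]{oh}
M.-S. Oh and J.~O. Berger.
Adaptive importance sampling in Monte Carlo integration.
\emph{Journal of Statistical Computation and Simulation}, 41:143--168, 1992.

\bibitem[OZ00]{owen}
A.~Owen and Y.~Zhou.
Safe and effective importance sampling.
\emph{Journal of the American Statistical Association}, 95:135--143, 2000.

\bibitem[TBS10]{theodorou}
E.~Theodorou, J.~Buchli, and S.~Schaal.
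A generalized path integral control approach to reinforcement learning.
\emph{Journal of Machine Learning Research}, 11:3137--3181, 2010.

\bibitem[TK18]{thijssen}
S.~Thijssen and H.~J. Kappen.
Consistent adaptive multiple importance sampling and controlled diffusions.
arXiv:1803.07966, 2018.

\bibitem[VG95]{veach}
E.~Veach and L.~J. Guibas.
Optimally combining sampling techniques for Monte Carlo rendering.
In \emph{Proceedings of SIGGRAPH '95}, pages 419--428, 1995.

\end{thebibliography}

\end{document}
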